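# Optimal Matrix Mechanisms for Cross-Attribute Comparisons via Flags

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix mechanisms give unbiased, differentially private answers to linear queries. QuerySmasher recently extended scalable matrix mechanisms to queries that compare attributes, such as $A_i+A_j\le c$ (Affine) and $|A_i-A_j|\le c$ (Abs). The smallest achievable error on these workloads was not known.

We determine it, including the leading constant, for arbitrary combinations of linear comparisons whose thresholds are weighted by a joint density, and for Abs queries. As the attribute size $n$ grows, the optimal root error is asymptotic to a constant times a power of $\ln n$. The constant solves a concave maximization problem with one term for each flag of subspaces spanned by the comparisons.

The same formula gives the error of QuerySmasher. It is asymptotically optimal for Affine queries on any number of attributes. For Abs queries on all pairs, it is asymptotically optimal exactly when there are at most five attributes. A change to its privacy constraints brings it arbitrarily close to the optimal constant on all of these workloads.

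## 1 Introduction

Published statistics often compare attributes. Examples include the number of couples whose combined income is below a threshold, or whose ages differ by at most five years. These are linear queries, so they can be released under differential privacy by a *matrix mechanism* [2, 3], which adds noise to strategy queries and reconstructs the desired answers linearly.

He et al. [1] proposed QuerySmasher, which splits a workload into orthogonal subworkloads and optimizes each separately. They proved that it dominates earlier scalable mechanisms [4, 5]. They also introduced the Affine and Abs workloads, on which their experimental gains are largest. These results compare mechanisms with one another, and leave open how much noise is necessary.

We ask: **what is the optimal error for cross-attribute comparisons, and does QuerySmasher attain it?** Sharp constants are known for axis-aligned prefix queries [5, 6], where product structure makes the singular value bound tight. Comparisons lack this structure. Their boundaries meet at several angles, their thresholds cover the domain unevenly, and different pairs of attributes can have incompatible worst-case records.

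We make three contributions.

- We give a formula for the optimal error, with matching upper and lower leading constants (Theorem 1).
- We find the leading constant of QuerySmasher, characterize when it is optimal, and give a variant that approaches the optimum in all cases (Theorems 3 and 4).
- We evaluate the formula on the workloads of [1]. QuerySmasher is asymptotically optimal for Prefix, Range and Affine queries. For Abs queries on all pairs, it is asymptotically optimal for five attributes but not for six (Theorem 5).

Sections 2–4 cover notation, background and related work. Section 5 gives the intuition and Section 6 derives the formula. Section 7 analyzes QuerySmasher, Section 8 treats specific workloads, and Section 9 concludes. The longer proofs are in the appendix.

## 2 Notation

**Data.** There are $k$ attributes, each with domain $\{0,\dots,n-1\}$. After dividing by $n$, a record is a point $x$ of the grid $X_n=\{0,\frac1n,\dots,\frac{n-1}n\}^k$ in $Q=[0,1]^k$. All limits are as $n\to\infty$, with $k$ and the templates below fixed.

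**Comparison queries.** A *template* consists of nonzero vectors $a_1,\dots,a_m\in\mathbb Z^k$, a function $\Phi:\{0,1\}^m\to\mathbb R$, and a bounded, compactly supported weight density $w\ge0$ on $\mathbb R^m$. A threshold vector $\theta\in\mathbb R^m$ defines the *tests* $H_j=\mathbb 1[a_j\cdot x\le\theta_j]$ and the query
$$q_\theta(x)=\Phi(H_1,\dots,H_m).$$
On $X_n$ this query depends only on $\lfloor n\theta\rfloor$, so a template describes a finite weighted workload. A *comparison workload* is a finite list of templates. We write $H_J=\prod_{j\in J}H_j$, and call $J$ *independent* if the vectors $a_j$, $j\in J$, are linearly independent.

**Abs queries.** The *Abs workload* on a set $\mathcal E$ of attribute pairs has the queries $\mathbb 1[|x_i-x_j|\le\theta]$ for $\{i,j\}\in\mathcal E$, with $w=\mathbb 1_{[0,1]}$. It is not a comparison workload, because its two linear tests share one threshold. Below, "workload" means either kind.

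**Workload matrices.** Let $W(\theta,x)=\sqrt{w(\theta)}\,q_\theta(x)$. Integrals over $\theta$ include a sum over templates (or pairs), and $\theta$ ranges over a fixed bounded neighborhood of the support of $w$.

We write $\hat f(z)=\int f(y)e^{-\mathrm iz\cdot y}dy$, and $\|\nu\|$ for the total variation of a measure $\nu$.

| Symbol | Meaning |
|---|---|
| $\mathrm{OPT}$, $\mathrm{QS}$ | weighted sum squared error of the best matrix mechanism and of QuerySmasher |
| $r$ | degree of the workload (Section 6.1) |
| $\Lambda$ | $\frac1{r!}(\frac{\ln n}{\pi})^r$ |
| $\sigma$, $F$, $\mathcal F$ | a corner, a flag, the set of all flags |
| $y_F$, $\rho_F$ | coordinate map and corner density of $F$ |

## 3 Background

**Matrix mechanisms.** Neighboring datasets differ by the presence of one record. A strategy assigns a vector $R(x)$ to each record, and the mechanism releases $\sum_{x\in\mathcal D}R(x)+N(0,I)$. Strategies $R_1,R_2,\dots$ that are run together have *privacy cost* $\max_x\sum_j\|R_j(x)\|^2$. A cost of at most $c$ implies $\sqrt c$-Gaussian differential privacy [7]. We fix the cost at 1.

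For a matrix $K$, define
$$\gamma(K)=\inf\Big\{\Big(\int\|L(\theta)\|^2d\theta\Big)^{1/2}\max_x\|R(x)\|\ :\ K(\theta,x)=\langle L(\theta),R(x)\rangle\Big\}.$$
Then $\mathrm{OPT}=\gamma(W)^2$ [2, 3]. The vectors may lie in any Hilbert space, since we can take real parts of inner products and project onto the span of the $R(x)$. The norm $\gamma_2$ is defined in the same way, using $\sup_\theta\|L(\theta)\|$. We need three standard facts.

- **(F1)** Both norms satisfy the triangle inequality. For entrywise products, $\gamma(KK')\le\gamma(K)\gamma_2(K')$ and $\gamma_2(KK')\le\gamma_2(K)\gamma_2(K')$.
- **(F2)** If $K(\theta,x)=\int f_\omega(\theta)g_\omega(x)\,d\nu(\omega)$ with $|f_\omega|,|g_\omega|\le1$, then $\gamma_2(K)\le\|\nu\|$.
- **(F3)** Let $P$ be a nonnegative measure on $X_n$, and let $Z(\theta,x)$ be the kernel of an operator from $L^2(P)$ to $L^2(d\theta)$. Then $\langle K,Z\rangle=\iint K\bar Z\,dP\,d\theta$ satisfies $|\langle K,Z\rangle|\le\|Z\|_{\rm op}\|P\|^{1/2}\gamma(K)$.

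The first follows by taking direct sums and tensor products of factorizations, and the second by factoring through $L^2(|\nu|)$. For the third, expand $L$ and $R$ in an orthonormal basis and apply Cauchy–Schwarz.

**QuerySmasher.** Let $\mathrm{Av}_i$ average a matrix over attribute $i$. For each attribute set $S$, QuerySmasher forms the subworkload
$$W_S=\prod_{i\in S}(I-\mathrm{Av}_i)\prod_{i\notin S}\mathrm{Av}_i\ W,$$
which depends only on the attributes in $S$. It finds the best strategy $R_S$ on that marginal subject to $\|R_S(x)\|^2\le1$. It then rescales the strategies optimally so that their individual costs add up to 1. With exact solvers, this gives [1]
$$\sqrt{\mathrm{QS}}=\sum_S\gamma(W_S).\tag{1}$$

## 4 Related Work

ResidualPlanner [4] is optimal for marginals, and Weighted Fourier Factorizations [5] are optimal for circular product queries. Henzinger, Upadhyay and Upadhyay [6] showed that the optimal root mean squared error for one-dimensional prefix queries is $(1+o(1))\ln n/\pi$. Lebeda, Nikolov and Tang [5] obtained the leading term for workloads of multidimensional prefix queries. These lower bounds use the singular value bound of Li and Miklau [8], which is (F3) with uniform $P$. We need nonuniform $P$.

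For slanted boundaries, Matoušek [9] decomposed polytopes into corners. Nikolov [10] used this decomposition and Fourier analysis to show that translates and dilates of a generic $r$-dimensional polytope have worst-case $\gamma_2$ norm $\Theta(\log^r N)$ on $N$ points. To our knowledge, no leading constants were known for such workloads.

Several of our tools come from elsewhere. Lemma 1 is a case of Varchenko and Gelfand's description of the algebra of Heaviside functions [11]. Flags govern the Fourier transform of a polytope at widely separated frequencies, as in the work of Lev and Liu [12]. Related logarithmic asymptotics occur for Lebesgue constants of polyhedra [13]. Multiplying Fourier modes by slowly varying amplitudes is standard in Szegő-type limit theorems. Our six-attribute argument refines the comparison of short and long differences that Bermond, Kotzig and Turgeon [14] used for perfect systems of difference sets.

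## 5 Overview of the Flag Formula

One test costs $\ln n/\pi$ in root error, because its Fourier transform decays like $1/|s|$ for $1\le|s|\le n$. The most expensive parts of a query are therefore its *corners*, where the largest number $r$ of boundaries meet. The analysis has four steps.

1. We expand each query into corners and discard terms of lower degree.
2. A corner has $r$ frequencies, one for each test. On a logarithmic scale they almost always have very different sizes. Sorting them orders the normals and so determines a *flag* of subspaces.
3. Corners with the same flag can share their strategy queries. Different flags use well-separated frequencies, and the lower bound shows that they cannot share anything to first order.
4. Each record divides its privacy budget among the flags. The best division depends on the record, and is dual to a worst-case distribution of records.

## 6 The Flag Formula

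### 6.1 The Overall Result

Call $\theta$ *generic* if the equations $a_j\cdot x=\theta_j$, $j\in J$, have no common solution whenever $J$ is dependent. Almost every $\theta$ is generic.

**Lemma 1.** *For generic $\theta$, there is a unique expansion $q_\theta=\sum_{J\text{ independent}}\alpha_J(\theta)H_J$ on $\mathbb R^k$. The coefficients are bounded and piecewise constant in $\theta$.*

*Proof.* Write $\Phi$ as a multilinear polynomial. A minimal dependent set $I$ has a relation $\sum_{j\in I}\lambda_ja_j=0$ with all $\lambda_j\neq0$. By genericity, we can choose its sign so that $\sum\lambda_j\theta_j<0$. Then
$$\prod_{\lambda_j>0}H_j\prod_{\lambda_j<0}(1-H_j)=0,$$
since a point where the product is 1 would give $0\le\sum\lambda_j\theta_j$. This identity rewrites any monomial containing $I$ in terms of smaller monomials. Repeating it gives an expansion that depends only on finitely many signs.

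For uniqueness, suppose $\sum c_JH_J=0$, and take a maximal $J$ with $c_J\ne0$. By genericity, there is a point at which exactly the tests in $J$ are tight. The alternating sum over the $2^{|J|}$ regions around it gives $c_J=0$, a contradiction. ∎

The *degree* $r$ is the largest $|J|$, over all templates, for which $\alpha_J^2w$ is not almost everywhere zero. We assume $r\ge1$. The *flag* of a matrix with $r$ independent rows is the chain of spans of its first $1,2,\dots,r$ rows.

**Definition 1.** A *corner* $\sigma$ is a template together with an ordering $(j_1,\dots,j_r)$ of an independent set $J$ of its tests. Let $N_\sigma$ have rows $a_{j_1},\dots,a_{j_r}$, and let $\theta_\sigma=(\theta_{j_1},\dots,\theta_{j_r})$. Write $\sigma\in F$ if $N_\sigma$ has flag $F$, and let $\mathcal F$ be the set of flags that occur.

For each $F\in\mathcal F$, fix a matrix $N_F$ with that flag and put $y_F(x)=N_Fx$. If $\sigma\in F$, then $N_\sigma=T_\sigma N_F$ for an invertible lower triangular $T_\sigma$. Put
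$$v_\sigma(\theta)=T_\sigma^{-1}\theta_\sigma,\qquad \beta_\sigma=\operatorname{sgn}(\det T_\sigma)\,\alpha_J\sqrt w .$$
Thus $v_\sigma$ is the location of the corner in the coordinates $y_F$. The *corner density* $\rho_F$ on $\mathbb R^r$ is defined by requiring, for all bounded continuous $f$,
$$\int f\rho_F=\sum_{\sigma\in F}\int\beta_\sigma(\theta)^2f(v_\sigma(\theta))\,d\theta .$$

For an Abs workload, we set $r=1$ and give each pair its own flag with one corner. Here $y_F(x)=|x_i-x_j|$, $v_\sigma(\theta)=\theta$ and $\beta_\sigma=\rho_F=\mathbb 1_{[0,1]}$.

**Definition 2.** For a probability measure $p$ on $Q$, let $p_F$ be the density of the absolutely continuous part of the law of $y_F(x)$ when $x\sim p$. For $\mathcal G\subseteq\mathcal F$, let
$$B_{\mathcal G}(p)=\sum_{F\in\mathcal G}\int\sqrt{\rho_F\,p_F},\qquad C(\mathcal G)=\max_pB_{\mathcal G}(p).$$

Each integral is invariant under linear changes of coordinates, so the choice of $N_F$ does not matter. Lemma 5 shows that the maximum is attained.

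**Theorem 1.** *For every comparison workload or Abs workload of degree $r\geq1$,*
$$\sqrt{\mathrm{OPT}}=\big(C(\mathcal F)+o(1)\big)\,\frac1{r!}\Big(\frac{\ln n}\pi\Big)^r .$$

**Example 1.** Consider the query "$x_1\le\theta_1$ and $x_2\le\theta_2$ and $x_1+x_2\le\theta_3$", with $\theta$ uniform on $[0,1]^2\times[0,2]$. Its expansion is $H_1H_2$ if $\theta_3>\theta_1+\theta_2$, and $H_1H_3+H_2H_3-H_3$ otherwise. So $r=2$.

At the point $(1-s,1-t)\in Q$, the sets $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ have corners with densities $\frac{s+t}2$, $\frac t2$ and $\frac s2$. There are three flags, one for each first normal, and each contains two corners. Maximizing over $p$ by Cauchy–Schwarz gives
$$\frac{\mathrm{OPT}}{(\ln n/\pi)^4}\to\frac18\int_0^1\!\!\int_0^1\big(\sqrt{s+2t}+\sqrt{2s+t}+\sqrt{s+t}\big)^2ds\,dt\approx1.48 .$$
Splitting the budget among three optimal mechanisms, one for each product of two tests, gives $(1+1/\sqrt2)^2\approx2.91$ instead.

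### 6.2 Query Decomposition Details

Let $M=\ln n$, and define
$$\Omega=\{t\in\mathbb R^r:\ |t_1|\le n/M,\ \ |t_l|\ge M|t_{l+1}|\text{ for }l<r,\ \ |t_r|\ge M\},$$
$$d\mu(t)=\mathbb 1_\Omega(t)\prod_{l=1}^r\frac{dt_l}{2\pi\mathrm it_l},\qquad G(y)=\int e^{\mathrm it\cdot y}d\mu(t).$$
Let $\varepsilon=d\mu/d|\mu|$ on $\Omega$ and $\varepsilon=0$ elsewhere. Let $\mu_z$ be the image of $\mu$ under $t\mapsto t+z$. The next lemma is the reason one strategy can serve every corner of a flag.

**Lemma 2.** *We have $\|\mu\|=(1+o(1))\Lambda$. For fixed $z\in\mathbb R^r$ and a fixed invertible lower triangular $T$, the image of $\mu$ under $s\mapsto T^\top s+z$ is within $o(\Lambda)$ of $\operatorname{sgn}(\det T)\mu$ in total variation.*

*Proof.* In each of the $2^r$ orthants, use the coordinates $\ln|t_l|$. There $|\mu|$ is $(2\pi)^{-r}$ times Lebesgue measure on a simplex of volume $(\ln n-(r+1)\ln M)^r/r!$. This proves the first claim.

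If $s\in\Omega$ and $t=T^\top s+z$, then $t_l=T_{ll}s_l(1+O(1/M))$. So on the image of $\Omega$, the image measure has density
$$\operatorname{sgn}(\det T)\,(1+O(1/M))\prod_l(2\pi\mathrm it_l)^{-1}.$$
In logarithmic coordinates, this image lies within distance $O(1)$ of the simplices. Its part outside $\Omega$ therefore has mass $O(\ln^{r-1}n)$. Total mass is preserved, so the part of $\Omega$ that it misses has mass $o(\Lambda)$. ∎

Define the *flag components*
$$K_F(\theta,x)=\sum_{\sigma\in F}\beta_\sigma(\theta)\,G\big(v_\sigma(\theta)-y_F(x)\big),\qquad K_{\mathcal G}=\sum_{F\in\mathcal G}K_F .$$

**Lemma 3.** $\gamma(W-K_{\mathcal F})=o(\Lambda)$.

The proof is in Appendix A.1.

### 6.3 A Mechanism for One Flag

Fix a closed ball $Y\subset\mathbb R^r$ containing every $y_F(Q)$ and every $v_\sigma(\theta)$. A *profile* is a smooth positive function on $Y$. It specifies how much budget a record spends on a flag.

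**Lemma 4.** *For every profile $u$, we can write $K_F=\langle L_F,R_F\rangle+E_F$, where*
$$\|R_F(x)\|^2=u(y_F(x)),\qquad\int\|L_F\|^2d\theta=\Big(\int\frac{\rho_F}u+o(1)\Big)\Lambda^2,\qquad\gamma(E_F)=o(\Lambda).$$
*Both $R_F$ and $E_F$ depend on $x$ only through $y_F(x)$.*

*Proof.* Take a real $f\in C_c^\infty(\mathbb R^r)$ equal to $\sqrt u$ on $Y$, and write $y=y_F(x)$. In $L^2(|\mu|/\|\mu\|)$, set
$$R_F(x)(t)=f(y)e^{\mathrm it\cdot y},\qquad L_F(\theta)(t)=\|\mu\|\,\varepsilon(t)\sum_{\sigma\in F}\frac{\beta_\sigma}{f(v_\sigma)}e^{\mathrm it\cdot v_\sigma}.$$
The norm of $R_F$ is as claimed. The remainder is
$$E_F=\sum_{\sigma\in F}\frac{\beta_\sigma}{f(v_\sigma)}\big(f(v_\sigma)-f(y)\big)G(v_\sigma-y).$$
Fourier inversion gives
$$(f(v)-f(y))G(v-y)=\int\hat f(z)e^{\mathrm iz\cdot y}\int e^{\mathrm it\cdot(v-y)}d(\mu_z-\mu)(t)\,\frac{dz}{(2\pi)^r}.$$
By (F1) and (F2), $\gamma(E_F)=O\big(\int|\hat f(z)|\,\|\mu_z-\mu\|\,dz\big)$. This is $o(\Lambda)$ by Lemma 2 and dominated convergence.

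It remains to show that the cross terms in $\|L_F\|^2$ are negligible. Two corners of one template with the same flag use different sets of tests, and the union of these sets is dependent. So $d=v_\sigma-v_{\sigma'}$ is nonzero for generic $\theta$. Choose $z$ with $z\cdot d=\pi$. Translation by $z$ negates $\int e^{\mathrm it\cdot d}d|\mu|$, so this integral has modulus at most $\frac12\|\mu_z-\mu\|=o(\Lambda)$.

Hence $\|L_F(\theta)\|^2/\Lambda^2$ converges boundedly and almost everywhere to $\sum_\sigma\beta_\sigma^2/u(v_\sigma)$, whose integral is $\int\rho_F/u$. ∎

### 6.4 Combining the Flags

The best profiles are dual to the distribution in Definition 2.

**Lemma 5.** *The maximum defining $C(\mathcal G)$ is attained, and*
$$C(\mathcal G)=\inf_{(u_F)}\ \frac12\Big(\max_{x\in Q}\sum_{F\in\mathcal G}u_F(y_F(x))+\sum_{F\in\mathcal G}\int\frac{\rho_F}{u_F}\Big),$$
*where the infimum is over profiles.*

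The proof is in Appendix A.2.

**Theorem 2.** *For every $\mathcal G\subseteq\mathcal F$, we have $\gamma(K_{\mathcal G})=(C(\mathcal G)+o(1))\Lambda$.*

*Proof.* The direct sum of the factorizations in Lemma 4 gives
$$\limsup\frac{\gamma(K_{\mathcal G})}\Lambda\le\Big(\max_{x\in Q}\sum_{F\in\mathcal G}u_F(y_F(x))\Big)^{1/2}\Big(\sum_{F\in\mathcal G}\int\frac{\rho_F}{u_F}\Big)^{1/2}.$$
The AM–GM inequality and Lemma 5 give the upper bound. The lower bound is proved in Appendix A.3. ∎

Theorem 1 follows from Lemma 3 and Theorem 2.

## 7 Accuracy of QuerySmasher

To first order, QuerySmasher's decomposition sorts the flags by the attributes they use. Let $\mathcal F_S$ consist of the flags for which $y_F$ depends on exactly the attributes in $S$.

**Lemma 6.** $\gamma(W_S-K_{\mathcal F_S})=o(\Lambda)$ *for every $S$.*

*Proof.* Averaging the vectors $R(x)$ shows that $\mathrm{Av}_i$ does not increase $\gamma$. By Lemma 3, we may therefore replace $W$ by $K_{\mathcal F}$. If $y_F$ does not depend on attribute $i$, then $\mathrm{Av}_iK_F=K_F$. It suffices to show that $\gamma(\mathrm{Av}_iK_F)=o(\Lambda)$ otherwise.

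For $t\in\Omega$, the first nonzero entry in column $i$ of $N_F$ gives the dominant term of $\xi=(N_F^\top t)_i$. So $cM\le|\xi|=O(n/M)$ for a constant $c>0$. Summing a geometric series gives
$$\big|\mathrm{Av}_i\,e^{-\mathrm it\cdot y_F(x)}\big|\le\frac1{n|\sin(\xi/2n)|}=O(1/M).$$
For Abs queries, the average splits into two geometric series, and is again $O(1/M)$. Now (F1) and (F2) give $\gamma(\mathrm{Av}_iK_F)=O(\Lambda/M)$. ∎

**Theorem 3.** *We have*
$$\sqrt{\mathrm{QS}}=\Big(\sum_SC(\mathcal F_S)+o(1)\Big)\Lambda.$$
*If $C(\mathcal F)>0$, then $\mathrm{QS}/\mathrm{OPT}\to1$ if and only if a single distribution $p$ maximizes every $B_{\mathcal F_S}$.*

*Proof.* The formula follows from (1), Lemma 6 and Theorem 2. The criterion follows from Theorem 1, because $B_{\mathcal F}=\sum_SB_{\mathcal F_S}$ and all maxima are attained. ∎

QuerySmasher's first-order loss thus comes from charging each subworkload for its own worst record. The following variant lets the budgets vary with the record.

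> **Algorithm 1: QuerySmasher with budget profiles**
>
> **Input:** a dataset, a workload, profiles $(u_F)$, and $\delta>0$.
>
> 1. Form the subworkloads $W_S$.
> 2. Set $b_S(x)=\delta+\sum_{F\in\mathcal F_S}u_F(y_F(x))$.
> 3. Optimize each $W_S$ independently on its marginal, subject to $\|R_S(x)\|^2\le b_S(x)$.
> 4. Measure all strategies with noise variance $\tau=\max_{x\in Q}\sum_Sb_S(x)$.
> 5. Reconstruct the subquery answers and add them.

Step 3 changes only the right-hand sides of the constraints in QuerySmasher's semidefinite programs.

**Theorem 4.** *Algorithm 1 has privacy cost at most 1. For every $\eta>0$, there are profiles and a $\delta$, all independent of $n$, for which its error is at most $(C(\mathcal F)^2+\eta+o(1))\Lambda^2$.*

*Proof.* The privacy cost is $\max_x\sum_S\|R_S(x)\|^2/\tau\le1$.

For a feasible solution in Step 3, use Lemma 4 on each flag in $\mathcal F_S$. By Lemmas 4 and 6, the rest of $W_S$ depends only on $S$ and has $\gamma$ norm $o(\Lambda)$. The remaining budget $\delta$ answers it with error $o(\Lambda^2)$. The total error is therefore at most
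$$\Big(2^k\delta+\max_{x\in Q}\sum_Fu_F(y_F(x))\Big)\Big(\sum_F\int\frac{\rho_F}{u_F}+o(1)\Big)\Lambda^2 .$$
Choose the profiles by Lemma 5 and then take $\delta$ small. ∎

## 8 Case Studies

### 8.1 Prefix, Range and Affine Queries

Let $\mathcal E$ be any nonempty family of attribute sets of the same size. Give each set total weight 1, spread uniformly over its queries. The root mean squared error (RMSE) is the square root of the total error divided by $\sqrt{|\mathcal E|}$.

Our weights differ from the equal weights in [1] by $O(1/n)$ in total. The queries have $\gamma_2=O(\ln^rn)$ by Appendix A.1, so by (F1) this does not affect leading terms.

| Workload | Optimal RMSE, up to $1+o(1)$ | Maximizing $p$ |
|---|---|---|
| $r$-way Prefix | $\lvert\mathcal E\rvert^{1/2}(\ln n/\pi)^r$ | uniform on $Q$ |
| $r$-way Range | $\lvert\mathcal E\rvert^{1/2}(\sqrt2\ln n/\pi)^r$ | uniform on $Q$ |
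| Affine | $\lvert\mathcal E\rvert^{1/2}\ln n/\pi$ | uniform on the diagonal of $Q$ |

For Prefix queries, each set has $r!$ flags with $\rho_F=1$ on the unit cube. This recovers the known constant [5, 6]. For Range queries, the two endpoint densities of an interval add up to 2, so $\rho_F=2^r$. For Affine queries, $\rho_F$ is uniform on $[0,2]$, and so is every sum $x_i+x_j$ on the diagonal.

In each row, $p_F$ is proportional to $\rho_F$ for every flag. By Cauchy–Schwarz, $p$ maximizes all terms at once. Hence **QuerySmasher is asymptotically optimal on all three workloads**.

For Affine queries, this conclusion depends on the weights. Take all $\binom k2$ pairs, and spread the weight of each pair uniformly over a short window in $(0,2)$. If the centers are generic and the windows are short enough, then by compactness no $x\in Q$ has more than $k$ of its sums in their windows. Cauchy–Schwarz gives $C(\mathcal F)^2\le k\binom k2$, whereas $\sum_SC(\mathcal F_S)=\binom k2$. So $\lim\mathrm{QS}/\mathrm{OPT}\ge(k-1)/2$.

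### 8.2 Abs Queries

**Theorem 5.** *For the Abs workload on all pairs of $k\ge2$ attributes,*
$$\lim_{n\to\infty}\frac{\mathrm{QS}}{\mathrm{OPT}}=1\ \text{ if }k\le5,\qquad 1<\lim_{n\to\infty}\frac{\mathrm{QS}}{\mathrm{OPT}}\le\frac98\ \text{ if }k\ge6 .$$

*Proof.* A pair contributes $\int_0^1\sqrt{p_F}\le1$, with equality exactly when $|x_i-x_j|$ is uniform on $[0,1]$. Equality is possible for any one pair. Under the uniform distribution on $Q$, every pair contributes $\int_0^1\sqrt{2(1-s)}\,ds=\sqrt{8/9}$.

By Theorems 1 and 3, the limit exists and is at most $9/8$. It equals 1 exactly when some random $x\in Q$ has all its distances $|x_i-x_j|$ uniform on $[0,1]$.

*Five attributes.* Let $D^{(1)},D^{(2)},\dots$ be independent uniformly random permutations of $(0,0,2,4,4)$, and set
$$x_i=\sum_{s\ge1}D^{(s)}_i5^{-s}\in[0,1].$$
Among the 20 ordered pairs of positions in $(0,0,2,4,4)$, each of the differences $0,\pm2,\pm4$ occurs four times. So $(x_i-x_j+1)/2$ has independent uniform base-5 digits, and $x_i-x_j$ is uniform on $[-1,1]$. Dropping coordinates handles $k<5$.

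*Six or more attributes.* Suppose all distances are uniform. Sort the first six coordinates as $z_1\le\dots\le z_6$, and put $d_{ij}=15(z_j-z_i)$ for $i<j$. The laws of these 15 variables add up to Lebesgue measure on $[0,15]$. So the laws of any $s$ of them add up to a measure of mass $s$ and density at most 1. Their expected sum therefore lies between $s^2/2$ and $15s-s^2/2$.

Define
$$\Sigma_7=d_{12}+d_{23}+d_{34}+d_{45}+d_{56}+d_{13}+d_{46},\qquad\Sigma_{11}=\Sigma_7+d_{24}+d_{35}+d_{14}+d_{36}.$$
Then
$$\Sigma_7+\Sigma_{11}=3d_{16}+(d_{16}+d_{15}+d_{26}),$$
because both sides equal $5d_{16}+d_{25}$. The left side has expectation at least $\frac{49}2+\frac{121}2=85$. The right side has expectation at most $3\cdot14.5+40.5=84$. This is a contradiction. ∎

The same proof shows that QuerySmasher is asymptotically optimal whenever the graph $\mathcal E$ is 5-colorable: give attributes of the same color the same value. It is not asymptotically optimal if $\mathcal E$ contains a 6-clique.

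## 9 Conclusions and Future Work

We determined the leading term of the optimal matrix mechanism error for cross-attribute comparisons, and compared it with that of QuerySmasher. The residual decomposition loses nothing to first order. The additive division of the privacy budget can lose, and budget profiles remove that loss.

Our results concern matrix mechanisms with $k$ fixed and $n\to\infty$, and we prove no rate of convergence. Second-order terms would show how well the formula predicts errors at practical domain sizes. Other open problems are the exact Abs constant for $k\ge6$, general templates with tied thresholds, and the maximum-variance objective.

## A Proofs from Section 6

### A.1 Proof of Lemma 3

**Step 1: one test.** A test has the form $H(u)$, where $H=\mathbb 1_{[0,\infty)}$ and $u=\theta_j-\ell(x)$. Here $\ell(x)$ is $a_j\cdot x$ or an absolute difference of two coordinates. In both cases $\ell(x)\in\mathbb Z/n$, and $u$ ranges over a bounded interval. Let
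$$h(u)=\int_{1\le|s|\le n}e^{\mathrm isu}\frac{ds}{2\pi\mathrm is}.$$
By (F2), $\gamma_2(h(u))\le\ln n/\pi$. We claim that $\gamma_2(H(u)-h(u))=O(1)$.

Let $\chi$ be a smooth probability density supported in $(-\frac12,\frac12)$, and let $\chi_n(u)=n\chi(nu)$. Split $H-h$ into three parts.

- The part $H-H*\chi_n$ is bounded by 1 and vanishes unless $|u|<\frac1{2n}$. For each $\theta$, it is nonzero for at most one value of $\ell(x)$. Factoring through the one-hot encoding of $\ell(x)$ gives $\gamma_2\le1$.
- The part $H*\chi$ agrees with a fixed $C_c^\infty$ function on the range of $u$. So (F2) gives $\gamma_2=O(1)$.
- The part $H*\chi_n-H*\chi-h$ equals
$$\int e^{\mathrm isu}\big(\hat\chi(s/n)-\hat\chi(s)-\mathbb 1_{1\le|s|\le n}\big)\frac{ds}{2\pi\mathrm is}.$$
By (F2), its $\gamma_2$ norm is at most $\frac1\pi\int|\hat\chi(s)-\mathbb 1_{|s|\le1}|\,\frac{ds}{|s|}$, which is finite.

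**Step 2: products.** By (F1), $\gamma_2(H_J)=O(\ln^{|J|}n)$. So the terms of Lemma 1 with $|J|<r$ contribute $o(\Lambda)$. For $|J|=r$, replacing every $H$ by $h$ changes $H_J$ by $O(\ln^{r-1}n)$ in $\gamma_2$.

The resulting product is an integral over $\{s:1\le|s_l|\le n\text{ for all }l\}$ against a measure of total variation $r!\Lambda$. This region contains $r!$ disjoint copies of $\Omega$, one for each ordering of the coordinates. By Lemma 2, they carry all but $o(\Lambda)$ of the mass. So, up to $o(\Lambda)$ in $\gamma_2$,
$$H_J=\sum_{\sigma\text{ an ordering of }J}G(\theta_\sigma-N_\sigma x).$$

**Step 3: common coordinates.** For $\sigma\in F$, we have $\theta_\sigma-N_\sigma x=T_\sigma(v_\sigma-y_F(x))$. By Lemma 2 and (F2), the corresponding term is within $o(\Lambda)$ in $\gamma_2$ of $\operatorname{sgn}(\det T_\sigma)G(v_\sigma-y_F(x))$. Multiply by $\alpha_J\sqrt w$ and sum, using (F1).

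For Abs queries, Step 1 and the replacement of $h$ by $G$ in Step 2 already give the result. ∎

### A.2 Proof of Lemma 5

Let
$$\Psi(p,u)=\frac12\sum_{F\in\mathcal G}\Big(\int u_F(y_F(x))\,dp(x)+\int\frac{\rho_F}{u_F}\Big).$$
This function is affine and weakly continuous in $p$, which ranges over a compact convex set. It is convex and continuous in $u$ for the uniform norm. Sion's minimax theorem [15] therefore gives $\inf_u\max_p\Psi=\max_p\inf_u\Psi$. The last maximum is attained because an infimum of continuous functions is upper semicontinuous.

It remains to show that $\inf_u\Psi(p,u)=B_{\mathcal G}(p)$. The AM–GM inequality gives "$\ge$".

For the converse, let $\lambda$ be the law of $y_F(x)$, and let $0<\delta<1$. Set $u_\delta=\delta$ on a Lebesgue-null set carrying the singular part of $\lambda$. Elsewhere, let $u_\delta$ be $\sqrt{\rho_F/p_F}$ clipped to $[\delta,1/\delta]$, reading $0/0$ as 1.

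Almost everywhere, $u_\delta p_F+\rho_F/u_\delta$ is at most $p_F+\rho_F$ and tends to $2\sqrt{\rho_Fp_F}$ as $\delta\to0$. The singular part contributes at most $\delta$. Finally, $u_\delta$ can be approximated in $L^1(\lambda+\rho_F\,dy)$ by smooth functions with values in $[\delta,1/\delta]$. ∎

### A.3 The Lower Bound in Theorem 2

Fix $p$. We show that $\liminf\gamma(K_{\mathcal G})/\Lambda\ge B_{\mathcal G}(p)$.

**Step 1: smoothing.** We may assume that each $\beta_\sigma$ is in $C_c^\infty$. Indeed, changing it by $\delta$ in $L^2$ changes $\gamma(K_{\mathcal G})$ by $O(\delta\Lambda)$, by (F1) and (F2). It changes $\rho_F$ by $O(\delta)$ in $L^1$, and hence $B_{\mathcal G}(p)$ by $O(\sqrt\delta)$.

Next, replace $x\sim p$ by $(1-\delta)x+\delta x'$, where $x'$ is independent and uniform on $Q$. The new $p_F$ is at least a dilated and mollified copy of the old one, and that copy converges to the old $p_F$ in $L^1$ as $\delta\to0$. For Abs queries, apply this to $x_i-x_j$ before taking absolute values. So $B_{\mathcal G}$ decreases arbitrarily little.

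The new distribution has a density. By approximation in $L^1$, we may assume that this density, again called $p$, is smooth and compactly supported in the interior of $Q$, away from the hyperplanes $x_i=x_j$. All $\rho_F$ and $p_F$ are now in $C_c^\infty$.

**Step 2: different flags have separated frequencies.** Call a function on $\Omega\times\Omega$ *small* if the integral of its modulus in either variable is $o(1)$, uniformly in the other variable.

Let $N,N'$ be fixed matrices of the same size, each with $r$ independent rows, and with different flags. We claim that $\hat\varphi(N'^\top t'-N^\top t)$ is small for every $\varphi\in C_c^\infty$.

Let $l$ be the first index at which the flags differ. Project onto the orthogonal complement of the common span of the first $l-1$ rows. For $t,t'\in\Omega$, the vectors $N^\top t$ and $N'^\top t'$ become $t_l(b+O(1/M))$ and $t_l'(b'+O(1/M))$, where $b$ and $b'$ are fixed and linearly independent. So for some $c>0$ and all large $n$,
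$$|N'^\top t'-N^\top t|\ge cM.$$
Since $|\hat\varphi(\xi)|=O((1+|\xi|)^{-r-2})$ and both transposes are injective, the integral in either variable is $O(1/M)$.

**Step 3: almost orthogonal families.** For a smooth real function $g$ on $\mathbb R^r$ and $t\in\Omega$, put
$$\phi^g_{F,t}(\theta)=\sum_{\sigma\in F}\beta_\sigma\,g(v_\sigma)e^{\mathrm it\cdot v_\sigma},\qquad\psi^g_{F,t}(x)=g(y_F(x))e^{\mathrm it\cdot y_F(x)}.$$
Let $P(x)=n^{-k}p(x)$ on $X_n$, so that $\|P\|\to1$. We claim that
$$\langle\phi^g_{F,t},\phi^{g'}_{F',t'}\rangle_{L^2(d\theta)}=\mathbb 1[F=F']\ \widehat{gg'\rho_F}(t'-t)+\text{small},\tag{2}$$
$$\langle\psi^g_{F,t},\psi^{g'}_{F',t'}\rangle_{L^2(P)}=\mathbb 1[F=F']\ \widehat{gg'p_F}(t'-t)+\text{small}.\tag{3}$$

In (2), the terms with $\sigma=\sigma'$ give the main term, and terms from different templates vanish. Because $T_\sigma$ is lower triangular, the matrix of $\theta\mapsto v_\sigma(\theta)$ has the flag of the coordinate vectors $e_{j_1},\dots,e_{j_r}$. These flags differ for distinct corners of one template, so Step 2 covers the remaining terms.

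For (3), first suppose the maps $y_F$ are linear. Let $\varphi=p\,g(y_F)\,g'(y_{F'})$ and $\xi=N_{F'}^\top t'-N_F^\top t$. By Poisson summation, the inner product equals
$$\sum_{\kappa\in\mathbb Z^k}\hat\varphi(\xi+2\pi n\kappa).$$
Since $|\xi|=O(n/M)$, the terms with $\kappa\ne0$ total $O(n^{-r-1})$. This is small because $\Omega$ has volume $O(n^r)$. The term $\kappa=0$ is the main term if $F=F'$, and is small by Step 2 otherwise.

For Abs queries, split $p$ into $k!$ smooth pieces according to the order of the coordinates. On each piece the maps $y_F$ are linear and pairwise nonproportional, so the same argument applies. Summing over the pieces gives (3).

**Step 4: the dual certificate.** Fix $\delta>0$, and let $g_F=(\rho_F+\delta)^{-1/2}$ and $h_F=(p_F+\delta)^{-1/2}$. On $\bigoplus_{F\in\mathcal G}L^2(\Omega,dt/(2\pi)^r)$, define
$$Uc=\sum_F\int_\Omega c_F(t)\,\phi^{g_F}_{F,t}\frac{dt}{(2\pi)^r},\qquad Vc=\sum_F\int_\Omega c_F(t)\,\psi^{h_F}_{F,t}\frac{dt}{(2\pi)^r}.$$
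By Schur's test, a small kernel has operator norm $o(1)$. Let $\check c_F$ be the inverse Fourier transform of $c_F$. Then (2) and Plancherel's theorem give
$$\|Uc\|^2=\sum_F\int g_F^2\rho_F\,|\check c_F|^2+o(1)\|c\|^2\le(1+o(1))\|c\|^2 .$$
Likewise, (3) gives $\|V\|_{\rm op}\le1+o(1)$. Hence $Z=U\varepsilon V^*$ has operator norm at most $1+o(1)$, where $\varepsilon$ acts by multiplication.

Since $K_F=\int\phi^1_{F,t}\,\overline{\psi^1_{F,t}}\,d\mu(t)$, we have
$$\langle K_{\mathcal G},Z\rangle=\sum_{F,F'}\iint\overline{\varepsilon(t')}\,\big\langle\phi^1_{F,t},\phi^{g_{F'}}_{F',t'}\big\rangle\,\overline{\big\langle\psi^1_{F,t},\psi^{h_{F'}}_{F',t'}\big\rangle}\,\frac{dt'}{(2\pi)^r}\,d\mu(t).$$
The inner products and their main terms are uniformly bounded, so the small terms contribute $o(\Lambda)$. Substituting $z=t'-t$ leaves
$$\langle K_{\mathcal G},Z\rangle=\sum_F\int\widehat{g_F\rho_F}(z)\,\overline{\widehat{h_Fp_F}(z)}\,\Big[\int\bar\varepsilon\,d\mu_z\Big]\frac{dz}{(2\pi)^r}+o(\Lambda).$$
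The bracket has modulus at most $\|\mu\|$. By Lemma 2, it equals $(1+o(1))\Lambda$ for each fixed $z$. Dominated convergence, Plancherel's theorem and (F3) now give
$$\liminf_{n\to\infty}\frac{\gamma(K_{\mathcal G})}\Lambda\ge\sum_{F\in\mathcal G}\int\frac{\rho_F\,p_F}{\sqrt{(\rho_F+\delta)(p_F+\delta)}} .$$
As $\delta\to0$, the right side increases to $B_{\mathcal G}(p)$. ∎
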